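# Isolation Forest and Heavy Tails: Sharp Thresholds for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolation Forest scores an observation by the number of random axis-parallel cuts needed to separate it from a subsample of size $n$. We determine when this score ranks observations in the order of their density, for $d$ features with bounded dependence and power-law tails of exponents $1/\gamma_1\ge\dots\ge1/\gamma_d$. With the default height limit $\lceil\log_2n\rceil$, the centered mean path length converges to twice the log marginal density of the features whose tail exponent exceeds $d\log4$. Features with a smaller exponent are ignored altogether. Without a height limit, the forest is consistent if $\sum_j(\gamma_d-\gamma_j)<1$. If this sum exceeds one, then, outside finitely many hyperplanes of critical exponents, it is inconsistent for every density with these tails. We also cover multivariate Student distributions and give a change of variables that restores consistency.

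## 1 Introduction

In fraud detection, network monitoring and financial risk, anomalies are sought among unlabeled observations, some of whose features are very heavy tailed. The usual output is a score by which the observations are ranked. Clémençon and Thomas (2017) show that the scores whose level sets have the least volume at every mass are essentially the increasing transforms of the density, which gives the task a precise target. One of the most widely used scores is Isolation Forest (Liu et al., 2008, 2012), and its relation to this target is poorly understood. Morales et al. (2020) prove convergence as the number of trees grows on a fixed data set. Pelletier (2024) shows that the large-sample limit of the normalized score acts as a detector of the support. The works closest to ours are Zheng et al. (2025), who obtain exact formulas for the mean depth of fully grown trees in dimension one, and Jain et al. (2026), who refine the resulting density and position terms in a compact support model. These results leave open whether the forest ranks heavy tailed multivariate data correctly. They also leave open the role of the height limit, which Zheng et al. set aside as having no effect on the order of the scores.

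We answer both questions for power-law tails. The answer depends on the height limit, and in each case there is a sharp threshold. One might expect a heavy tailed feature to dominate the score, but the opposite happens. Its range is so wide that the cuts never reach the bulk of its distribution, and the default forest discards it as soon as its tail exponent is below $d\log4$. Fully grown trees tolerate arbitrarily heavy tails, provided that the tails of the different features are not too unequal. Our inconsistency results hold for every density with the given tails, and are not based on specially built counterexamples.

Section 2 sets out the model and the algorithm. Section 3 treats forests with a height limit and Section 4 fully grown forests. Section 5 deals with elliptical tails and with a correction of the algorithm. All proofs are in the Appendix.

Three ideas in the proofs have earlier sources. Describing a search path by records is classical for random search trees (Devroye, 1988). Generating cuts independently of the data and discarding those that miss them is familiar from Mondrian forests (Lakshminarayanan et al., 2014). Lemma 4 is a Markov renewal theorem in the spirit of Athreya et al. (1978), which we prove directly.

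## 2 Background and Preliminaries

### 2.1 Framework and Notations

The observations are i.i.d. copies of $X\in\mathbb R^d$, with law $F$ and density $f$. For $A\subset\{1,\dots,d\}$, $f_A$ is the density of $X_A=(X_j)_{j\in A}$, and $f_\emptyset=1$. Logarithms are natural, $a_+=\max(a,0)$, and a *box* is a product of intervals. The positive constants $c,C$ may change from line to line, and $\asymp$ means that the ratio of the two sides lies between two such constants. Unless stated otherwise we assume the following.

**(A1)** The density $f$ is continuous and, for some $0<\gamma_1\le\dots\le\gamma_d$,
$$f(x)\asymp\prod_{j=1}^d(1+|x_j|)^{-1-1/\gamma_j}.$$

Thus $\mathbb P(|X_j|>r)\asymp r^{-1/\gamma_j}$ for $r\ge1$. Examples are Student marginals joined by any copula with a continuous density bounded away from $0$ and $\infty$, and finite location-scale mixtures of such a law. On any given compact set, $f$ may have any continuous positive shape.

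### 2.2 Isolation Trees

A tree is grown on a sample $S_0$ of size $n$, and the path of a query $x$ is a sequence of nodes $S_0\supset S_1\supset\cdots$. While $|S_m|\ge2$, a feature is drawn uniformly, then a threshold uniformly between the smallest and largest values of that feature in $S_m$. The node $S_{m+1}$ is the part of $S_m$ on the side of $x$. The *depth* $D$ is the first $m$ with $|S_m|=1$. For a height limit $\ell\le\infty$, the path length and its mean are
$$h^\ell(x)=D\wedge\ell+\chi(|S_{D\wedge\ell}|),\qquad H_n^\ell(x)=\mathbb E\,h^\ell(x),$$
where $\chi(N)=2\sum_{i=2}^N1/i$ is the usual leaf correction. The default is $\ell=\lceil\log_2n\rceil$.

The forest score $\widehat H(x)$ averages $h^\ell(x)$ over $T$ trees. Each tree uses its own subsample of size $n$, drawn without replacement from $n_0$ observations. Small values indicate anomalies. The customary normalization $2^{-\widehat H/\chi(n)}$ is monotone and plays no role here. We work in the following regime.

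**(A2)** $n\to\infty$ and $(1/T+n/n_0)\log^2n\to0$.

**Proposition 1.** (Concentration) *Uniformly in $x$ and $\ell$, we have $\mathbb E\,h^\ell(x)^2=O(\log^2n)$ and $\widehat H(x)-H_n^\ell(x)\to0$ in $L^2$.*

### 2.3 Consistent Ranking

**Definition 1.** (Consistency) The forest is *consistent* for $f$ if, for independent test points $X,X'$ with law $F$,
$$\mathbb P\{f(X)>f(X'),\ \widehat H(X)\le\widehat H(X')\}\to0 .$$

By Proposition 1 and dominated convergence, the forest is consistent if $H_n^\ell(x)-H_n^\ell(y)\to2\log(f(x)/f(y))$ for all $x,y$. It is inconsistent if there are nonempty open sets $U,V$ such that
$$f(x)>f(y)\quad\text{and}\quad\liminf_n\,[H_n^\ell(y)-H_n^\ell(x)]>0\qquad(x\in U,\ y\in V).\tag{1}$$

We also use the Mass Volume curve of Clémençon and Thomas (2017). For a score $g$ and $\alpha\in(0,1)$, $\mathrm{MV}_g(\alpha)$ is the volume of the set where $g$ is at least the $(1-\alpha)$-quantile of $g(X)$. This set has mass at least $\alpha$. The optimal curve $\mathrm{MV}_f$ is finite on $(0,1)$.

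## 3 Forests with a Height Limit

### 3.1 The Water Level

We begin with an informal picture. Feature $j$ initially has a range of order $n^{\gamma_j}$, and each cut along it lowers the logarithm of the range by about $1/2$. After $2dt\log n$ steps, the range should be about $n^{\gamma_j-t}$. A side of the cell removes a substantial part of the sample only once it is shorter than one. The node should therefore hold about $n^{\pi(t)}$ points, where
$$\pi(t)=1-\sum_{j=1}^d(t-\gamma_j)_+ .$$

**Definition 2.** (Water level) Let $t_*$ be the root of $\pi$. Feature $j$ is *light* if $\gamma_j<t_*$, and *heavy* otherwise.

We always have $t_*>\max(\gamma_1,1/d)$. All features are light if and only if $\pi(\gamma_d)>0$, that is,
$$\sum_{j=1}^d(\gamma_d-\gamma_j)<1.\tag{2}$$

### 3.2 The Limit Score

**Theorem 1.** (Features seen at a given height) *Let $t\in(0,t_*)\setminus\{\gamma_1,\dots,\gamma_d\}$, $\ell=\lceil2dt\log n\rceil$ and $A=\{j:\gamma_j<t\}$. For all $x,y\in\mathbb R^d$,*
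$$H_n^\ell(x)-H_n^\ell(y)\longrightarrow2\log\frac{f_A(x_A)}{f_A(y_A)} .$$
*If $x_A=y_A$, then $x$ and $y$ fall in the same leaf of a tree with probability $1-O(n^{-c})$.*

The default height corresponds to $t=1/(d\log4)$, which is always below $t_*$. The default forest thus keeps the features with tail exponent $1/\gamma_j>d\log4$ and drops those with a smaller exponent.

**Corollary 1.** (Threshold for the height) *In the setting of Theorem 1, the following hold.*

1. *If $t>\gamma_d$, the forest is consistent.*
2. *If $\gamma_1<t<\gamma_d$, it is inconsistent. If in addition $f_A(X_A)$ has no atom, then $\mathrm{MV}_{\widehat H}(\alpha)\to\infty$ in probability for every $\alpha\in(0,1)$.*
3. *If $t<\gamma_1$ and $T=n^{o(1)}$, any two fixed points receive the same score with probability tending to one, and the forest is inconsistent.*

## 4 Fully Grown Forests

As the height limit rises, the features enter the score one at a time, starting with the lightest tail. It remains to decide whether the last one enters before the sample runs out. This does not follow from Theorem 1. As a node loses points, the range of a heavy feature also shrinks by thinning, and it affects the last steps of the path. These steps contribute to the score at the same order as the density does.

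**Theorem 2.** (Consistency) *If (2) holds, then for all $x,y\in\mathbb R^d$,*
$$H_n^\infty(x)-H_n^\infty(y)\longrightarrow2\log\frac{f(x)}{f(y)} .$$
*In particular, the fully grown forest is consistent.*

**Theorem 3.** (Inconsistency) *Suppose that $\sum_j(\gamma_d-\gamma_j)>1$ and that no $\gamma_j$ equals $t_*$. For every $K>1$ there are nonempty open sets $U,V$ such that, for $x\in U$ and $y\in V$,*
$$f(x)\ge Kf(y)\qquad\text{and}\qquad\liminf_n\,[H_n^\infty(y)-H_n^\infty(x)]\ge K .$$
*In particular, the fully grown forest is inconsistent.*

The proof identifies the cause. For a value $M$ of the heaviest feature, the forest applies at most the penalty that corresponds to the tail probability $M^{-1/\gamma_d+o(1)}$, whereas the density there is of order $M^{-1-1/\gamma_d}$.

**Remark 1.** (Tail exponents) For $d\ge2$, condition (2) holds whenever all tail exponents are at least $d-1$. No smaller bound suffices, as one sees by letting $\gamma_1,\dots,\gamma_{d-1}$ be small. Condition (2) also holds whenever the exponents are equal.

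**Example 1.** Take four independent Student features, three with $10$ degrees of freedom and one with $\nu$. For $\nu=6$, both forests are consistent. For $\nu=5<4\log4$, the fully grown forest is consistent while the default forest ignores the fourth feature. For $\nu=2$, the sum in (2) is $1.2$ and both are inconsistent.

## 5 Two Complements

Assumption (A1) excludes tail dependence. The most common model with tail dependence can be treated by the same argument.

**Proposition 2.** (Elliptical tails) *Replace (A1) by the assumption that $f$ is continuous and $f(x)\asymp(1+\|x\|)^{-d-1/\gamma}$. Then Proposition 1, Theorems 1 and 2 and Corollary 1 hold with $\gamma_1=\dots=\gamma_d=\gamma$.*

The fully grown forest is therefore consistent for every nondegenerate multivariate Student law, including the Cauchy law. Returning to (A1), an upper bound on $\gamma_d$ is enough to repair the default algorithm.

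**Corollary 2.** (Correction) *Let $0<\kappa<1/(\gamma_d\,d\log4)$. Apply $\varphi(z)=\operatorname{sign}(z)\{(1+|z|)^\kappa-1\}$ to each feature and grow the default forest on the transformed data. The score*
$$x\mapsto\widehat H(\varphi(x))-2(1-\kappa)\sum_j\log(1+|x_j|)$$
*is consistent for $f$.*

## 6 Conclusion

For power-law tails, consistency of Isolation Forest is governed by two explicit conditions: $\gamma_d<1/(d\log4)$ for the default algorithm, and $\sum_j(\gamma_d-\gamma_j)<1$ for fully grown trees. The height limit is thus a statistical parameter, which decides which features the score depends on.

We have not treated the critical exponents, nor the ranking produced by lower order terms in case 3 of Corollary 1 when the number of trees is very large. All results are limits in the subsample size, and they make no quantitative claim at a fixed size such as $n=256$.

## Appendix A. Proofs

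**Plan.** We realize the path with cuts that are independent of the data (A.1). We follow it while the node holds polynomially many points (A.2), and then down to the leaf (A.3). The main results are deduced in A.4. Lemmas 1 to 4 are proved in Appendix B.

### A.1 Free Cuts

Let $z$ be an interior point of a bounded interval $I_0$. The *free sequence* around $z$ is obtained by cutting $I_{i-1}$ at a uniform point and letting $I_i$ be the piece that contains $z$. Equivalently, one draws i.i.d. uniform points in $I_0$ and ignores those outside the current interval. The distances $L_i,R_i$ from $z$ to the ends of $I_i$ are its *arms*. Its *imbalance* is $W_i=(L_i+R_i)/\sqrt{L_iR_i}\ge2$.

**Lemma 1.**

1. *The variables $E_i=\log(L_{i-1}R_{i-1})-\log(L_iR_i)$ are i.i.d. standard exponential. The distances from $z$ to the cuts on its right form a Poisson process of intensity $dr/r$ on $(0,R_0)$, and likewise on the left.*
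2. *For $0\le\theta\le1/4$, $\ \mathbb E[e^{\theta E_{i+1}}W_{i+1}\mid I_i]\le W_i/(3/2-\theta)+4$.*
3. *Let $K,\varepsilon>0$. There are $C,c>0$ with the following property. If $w\ge1$, $\rho>0$ and $L_0,R_0\in[\rho e^{-\varepsilon w},\rho]$, then with probability at least $1-Ce^{-cw}$, for all $i\le Kw$, the two arms of $I_i$ and the two pieces into which it is cut have lengths in $[\rho e^{-i/2-4\varepsilon w},\rho e^{-i/2+4\varepsilon w}]$.*

**The construction.** Let $S$ be a finite subset of a box that has $x$ in its interior. Take free sequences around $x_1,\dots,x_d$, started from the sides of the box, and uniform features $J_1,J_2,\dots$. All of these are independent of each other and of $S$. The *current box* is the product of the intervals reached so far. At step $m$, read the unused cuts of sequence $J_m$ one at a time.

- If the node has points on both sides of the cut, the cut is *accepted* as the $m$-th split.
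- If all its points are on the side of $x$, the cut is *wasted* and the next one is read.
- If all are on the other side, the construction *stops*. The path, including the current threshold, is then completed with independent randomness.

Until the construction stops, the node consists of the points of $S$ in the current box. Each cut is therefore uniform on an interval that contains the range of the node. The threshold eventually used is uniform on that range, so the path has the law described in Section 2.2.

We need two more facts.

**Lemma 2.** *Let $S$ be a finite set without ties in any coordinate. Suppose that its first coordinates lie in an interval of length $b$ and, after deleting at most $2d$ points, are at least $\delta$ apart. In a tree grown on any subset of $S$, the depth of any query satisfies $\|D\|_2\le C\log(2+b/\delta)$, where $C$ depends only on $d$.*

**Lemma 3.** *Fix $m$ and $x$. Call a point of $S_m$ extreme if it minimizes or maximizes some coordinate in $S_m$. On $\{D>m\}$, given the extreme points and $|S_m|$, the other points of $S_m$ are i.i.d. with density proportional to $f$ on the bounding box of $S_m$.*

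### A.2 The First Part of the Path

Put $b_j(s)=\min\{\gamma_j-s,\ \gamma_j\pi(s)\}$. The function $s\mapsto\gamma_j\pi(s)+s$ is concave, and equals $\gamma_j$ at $0$ and $t_*$ at $t_*$. Hence, for $0\le s'\le s\le t_*$,
$$\gamma_j\pi(s)+s-\gamma_j\ge(t_*-\gamma_j)\,s/t_*,\qquad\gamma_j\pi(s')+s'-s\ge b_j(s).\tag{3}$$

**Proposition 3.** *Let $t,\ell,A$ be as in Theorem 1, let $\varepsilon>0$ and fix $x,y$. Write $N(x)$ and $B(x)$ for the size and the bounding box of the node of $x$ at depth $\ell$. The paths of $x$ and $y$ in two trees can be coupled so that, with probability $1-O(n^{-c})$, both have depth greater than $\ell$ and the following hold, as well as the same statements with $x$ and $y$ exchanged. The $o(1)$ terms are uniform on this event.*

1. *$n^{\pi(t)-\varepsilon}\le N(x)\le n^{\pi(t)+\varepsilon}$, and $N(x)/N(y)=(1+o(1))f_A(x_A)/f_A(y_A)$.*
2. *For light $j$, the arms of the $j$-th side of $B(x)$ around $x_j$ lie in $[n^{\gamma_j-t-\varepsilon},n^{\gamma_j-t+\varepsilon}]$. They are $1+o(1)$ times the corresponding arms of $B(y)$ around $y_j$.*
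3. *For heavy $j$, these arms are at least $n^{b_j(t)-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon<b_j(t)$ for all heavy $j$. Let $\eta>0$ be small in terms of $\varepsilon$, $t$ and the $\gamma_j$, and let $n$ be large. Constants in $O(\eta)$ depend only on $d$ and the $\gamma_j$. Start the construction from the sides $x_j+[-n^{\gamma_j+\eta},n^{\gamma_j+\eta}]$. If this box does not contain the sample, grow the tree directly. When $i$ cuts of sequence $j$ have been read, set
$$\lambda_j=\gamma_j+\eta-\frac{i}{2\log n}.$$

**First step: a good event.** With probability $1-O(n^{-c})$, all of the following hold.

- (G1) The sample lies in the starting box shrunk by a factor $2$ about $x$.
- (G2) For all $j$, and all $i$ with $\lambda_j\ge-t_*-1$, the arms of the $i$-th interval and the two pieces into which it is cut have lengths in $[n^{\lambda_j-\eta},n^{\lambda_j+\eta}]$.
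- (G3) For all $m\le\ell$, each feature occurs $m/d\pm\eta\log n$ times among $J_1,\dots,J_m$.
- (G4) Every box $Q$ with $nF(Q)\ge n^\eta$ holds $(1\pm n^{-\eta/3})\,nF(Q)$ sample points.

The first three follow from (A1), Lemma 1(3) and Hoeffding's inequality. For (G4) we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They imply that, with probability at least $1-1/n$, the number of points in every box $Q$ differs from $nF(Q)$ by at most $C(\sqrt{nF(Q)\log n}+\log n)$. We work on this event.

**Second step: when a cut can be wasted.** After $m$ steps, let $s=m/(2d\log n)$ be the *time*. Let $\zeta_j$ be the number of cuts wasted so far in sequence $j$, divided by $2\log n$. By (G3),
$$|\lambda_j-(\gamma_j-s-\zeta_j)|\le2\eta.\tag{4}$$

Put $p=1+\sum_i\min(\lambda_i,0)$. Under the measure $(1+|z|)^{-1-1/\gamma_j}dz$, each arm of the $j$-th current side has mass at least $cn^{\min(\lambda_j,0)-\eta}$. Any subinterval of that side of length at least $n^{\lambda_j-2\eta}$ has mass at least
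$$cn^{\lambda_j-2\eta-(1+1/\gamma_j)((\lambda_j)_++\eta)} .$$
Let $Q$ be the current box with its $j$-th side replaced by an arm, or by such a subinterval. By (A1) we have, respectively,
$$nF(Q)\ge cn^{p-d\eta},\qquad nF(Q)\ge cn^{p-(\lambda_j)_+/\gamma_j-(K_0-2)\eta},\tag{5}$$
where $K_0=d+4+1/\gamma_1$.

Suppose that $p>K_0\eta$. By (G4), the node then has points on both sides of $x$ in every coordinate, so the construction cannot stop. Moreover, all the sub-boxes of the second kind are occupied, and the next cut of sequence $j$ is accepted, unless
$$\lambda_j>\gamma_j(p-K_0\eta).\tag{6}$$

**Third step: induction over the cuts read.** Let $K_1=3+\gamma_dK_0$. We claim that, up to step $\ell$, for a constant $K_2$:

- (a) for light $j$, $\zeta_j\le K_1\eta$, and (6) fails at all times $s>K_1\eta$;
- (b) for heavy $j$, $\lambda_j\ge b_j(s)-K_2\eta$.

Assume the bounds on $\zeta_j$ and $\lambda_j$ up to the present moment. Then (G2) applies, and $\lambda_j>0$ for heavy $j$. By (4),
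$$p\ge\pi(s)-d(K_1+2)\eta>K_0\eta,\qquad\text{and }p=1\text{ if }s\le\gamma_1/2 .$$

Let $j$ be light and suppose that (6) holds. If $s>\gamma_1/2$, then (4) gives $\gamma_j\pi(s)+s-\gamma_j\le O(\eta)$, which contradicts the first inequality in (3). So $s\le\gamma_1/2$, and (4) gives $s+\zeta_j<(2+\gamma_jK_0)\eta$. Hence (a) persists even if the next cut is wasted.

Let $j$ be heavy. If none of its cuts has been wasted, (b) follows from (4). Otherwise let $s'$ be the time at which the last one was wasted. At that moment (6) gave $\lambda_j\ge\gamma_j\pi(s')-O(\eta)$. By (G3), $\lambda_j$ has since decreased by at most $s-s'+2\eta$. The second inequality in (3) yields $\lambda_j\ge b_j(s)-O(\eta)$. The constant here does not involve $K_2$, so we can take it as $K_2$. The claim follows.

**Fourth step: the coupling.** For $y$, use the same sample and the same $J_m$, and translate all intervals by $y-x$. The preceding steps apply to $y$ as well.

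The cuts read in steps that begin by time $K_1\eta$ are among the first $O(\eta)\log n$ of their sequences. By (G2), these lie at distance at least $n^{\gamma_j-O(\eta)}$ from $x_j$, where the $j$-th marginal density is $O(n^{-1-\gamma_j+O(\eta)})$. The free sequences are independent of the sample. Hence, outside a further event of probability $O(n^{-c})$, no sample point lies between any of these cuts and its translate.

By induction, the two constructions have the same nodes and waste the same cuts during these steps. Afterwards neither wastes a light cut. So the light sides of the two current boxes at step $\ell$ are translates of each other.

**Fifth step: conclusions.** At step $\ell$, the light sides have arms $n^{\gamma_j-t+O(\eta)}$. Since (6) fails, the slabs of width $n^{\lambda_j-2\eta}$ at their two ends are occupied. The light arms of $B(x)$ are thus $1-O(n^{-\eta})$ times those of the current box, which proves assertion 2.

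For heavy $j$, consider the part of the current box whose $j$-th coordinate lies on a given side of $x_j$, at distance between $n^{b_j(t)-\varepsilon}$ and $2n^{b_j(t)-\varepsilon}$. By (b), the current side extends that far. This part satisfies
$$nF\ge n^{\pi(t)-(b_j(t)-\varepsilon)/\gamma_j-O(\eta)}\ge n^{\varepsilon/\gamma_j-O(\eta)},$$
so it is occupied. This proves assertion 3.

Finally, the sides indexed by $A$ shrink to points, while the arms of the other sides tend to infinity. By continuity and dominated convergence, the current box has mass $(1+o(1))f_A(x_A)$ times the product of the lengths of its sides in $A$. This product equals $n^{\pi(t)-1+O(\eta)}$ and is the same for $x$ and $y$. Assertion 1 follows from (G4). ∎

### A.3 The End of the Path

Suppose that no $\gamma_j$ equals $t_*$, and let $k\ge1$ be the number of light features. Since $kt_*=1+\sum_{j\le k}\gamma_j>1$, we can fix numbers
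$$1/k<\beta_j<a_j<\gamma_j\qquad(j>k).$$

Consider a box $Q=[0,1]^k\times\prod_{j>k}Q_j$ and an interior query $x$. A tree is fully grown on $N$ i.i.d. points with density $\tilde f$ on $Q$, together with at most $2d$ fixed points of $\partial Q$ without ties. We assume the following, where $c_0>0$ depends only on $d$ and is chosen below.

**(B1)** $\Lambda^{-1}\le\tilde f(z)\prod_{j>k}(1+|z_j|)^{1+1/\gamma_j}\le\Lambda$ on $Q$.

**(B2)** $\sum_{j\le k}(x_j(1-x_j))^{-1/2}\le N^{c_0}$, and for $j>k$ the arms of $Q_j$ around $x_j$ are at least $2N^{a_j}$.

Put $\tau_0=2\log N+\sum_{j\le k}\log(x_j(1-x_j))$.

**Proposition 4.**

1. *If $1\le v<\tau_0$ and $|x_j|\le e^{\beta_jv/2}$ for all $j>k$, then*
$$\frac dk(\tau_0-v)-C\ \le\ \mathbb E D\ \le\ \frac dk\tau_0+Cv,$$
*where $C$ depends only on $d$, $\Lambda$ and the exponents $\beta_j,a_j,\gamma_j$.*
2. *If $k=d$, then $\mathbb ED-\tau_0$ converges to a constant $c_d$ depending only on $d$ as $N\to\infty$ and $\|\tilde f-1\|_\infty\to0$. The convergence is uniform in the query and the boundary points.*

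*Proof.* Run the construction from $Q$.

**First step: a reference chain.** Let $C_m\subset[0,1]^k$ be the product of the light intervals that would be reached after $m$ steps if every cut were accepted. It is independent of the points. Let $u_m\in(0,1)^k$ be the relative position of $(x_j)_{j\le k}$ in $C_m$, and let $\mathcal W_m$ be the sum of the imbalances of its sides. Let $\tau_m$ be $2\log N$ plus the sum of the logarithms of its $2k$ arms. With $\mu_m=N\operatorname{vol}(C_m)$,
$$e^{\tau_m/2}\le\mu_m\le e^{\tau_m/2}\,\mathcal W_m^k.\tag{7}$$

Let $\sigma_w$ be the first $m$ with $\tau_m\le w$. By Lemma 1(1), $\tau_m$ drops by an independent standard exponential at each light step, and it does not move at heavy steps. Hence, for $w\ge v$,
$$\mathbb E\sigma_v=\frac dk(\tau_0-v+1),\qquad\|\sigma_v-\sigma_{w+1}\|_2\le Cw.\tag{8}$$

**Lemma 4.** *There are $\theta,C>0$, depending only on $d$, such that $\mathbb E\mathcal W_{\sigma_w}\le C+\mathcal W_0e^{-\theta(\tau_0-w)}$ for all $w$. For fixed $v$, as $\tau_0\to\infty$ with $\mathcal W_0e^{-\theta\tau_0}\to0$, the law of $(\tau_{\sigma_v},u_{\sigma_v})$ converges in total variation to a limit depending only on $v$ and $k$.*

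Take $c_0=\min\{\theta/2,1/(11d)\}$. Then (B2) gives $\log N\le\tau_0\le2\log N$ and
$$\mathbb E\mathcal W_{\sigma_w}\le C+N^{-\theta/2}e^{\theta w}.\tag{9}$$

**Second step: four unlikely events.** Let $w\in\{v,v+1,\dots\}$ with $w<\tau_0$. Say that $m$ is *at level $w$* if $\tau_m\in(w,w+1]$. The expected number of such $m$ is at most $2d$.

A *core point* is one of the i.i.d. points whose heavy coordinates all lie in $[-1,1]$. For heavy $j$, the *window* is $x_j+[-2e^{\beta_jv/2},2e^{\beta_jv/2}]$. It contains $[-1,1]$ and is contained in $Q_j$. Put
$$\rho_{j,w}=e^{a_jw/2}\le N^{a_j},\qquad q_{j,w}=\beta_j(w-v)+(a_j-\beta_j)w/2 .$$
Let $\mathcal B_w$ be the union of the following events, over all heavy $j$.

- (E1) For some $m$ at level $w$, the feature $J_{m+1}$ is light and there is no core point over one of the two pieces into which $C_m$ is cut.
- (E2) There are an $m$ at level $w$ and a cut of sequence $j$, outside the window and within $\rho_{j,w}$ of $x_j$, with the following property. No point has its light coordinates in $C_m$, its $j$-th coordinate in the piece discarded by that cut, and its other heavy coordinates in $[-1,1]$.
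- (E3) The first cut of sequence $j$ in the window is not immediately preceded by $\lceil q_{j,w}\rceil$ cuts that all lie within $\rho_{j,w}$ of $x_j$.
- (E4) At least $q_{j,w}$ indices $m$ satisfy $\tau_m\in(v,w+1]$ and $J_{m+1}=j$.

We show that $\mathbb P(\mathcal B_w)\le Ce^{-cw}$, with constants independent of $v$. We may assume that $w$ is large, and we omit the subscripts of $\rho$ and $q$.

For (E1), a piece with uniform volume fraction $\xi$ has no core point with probability at most $\mathbb Ee^{-c\mu_m\xi}\le C/\mu_m\le Ce^{-w/2}$.

For (E2), put $\delta=e^{-(1-a_j/\gamma_j)w/4}$. By Lemma 1(1), the expected number of cuts concerned is $O(w)$. The initial arms are at least $2\rho$. So the expected number of these cuts that lie at some distance $r$ from $x_j$ and discard a piece shorter than $\delta r$ is $O(w\delta)$. For each of the other cuts, by (B1) and (7), the region in (E2) holds on average at least $c\mu_m\delta\rho^{-1/\gamma_j}\ge c/\delta$ points. A union bound gives probability at most $Cw(\delta+e^{-c/\delta})$.

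For (E3), fix $\varepsilon<(a_j-\beta_j)/16$ and generate the sequence from i.i.d. uniform points of $Q_j$. After $\lceil|Q_j|e^{\varepsilon w/2}/\rho\rceil$ draws, both arms lie in $[\rho e^{-\varepsilon w},\rho]$, except with probability $Ce^{-\varepsilon w/2}$. All later cuts are within $\rho$ of $x_j$. By Lemma 1(3), except with probability $Ce^{-cw}$, the arms after $\lceil q\rceil$ further cuts are at least
$$\rho e^{-(q+1)/2-4\varepsilon w}=e^{\beta_jv/2}\,e^{(a_j-\beta_j)w/4-4\varepsilon w-1/2}>2e^{\beta_jv/2}.$$
So the window has not been hit by then.

For (E4), the number of light steps taken from states with $\tau_m\in(v,w+1]$ is dominated by $1+\mathrm{Poisson}(w+1-v)$. Each is preceded by an independent geometric number of steps in feature $j$, of mean $1/k<\beta_j$. For small $\vartheta>0$, the count $Y$ in (E4) therefore satisfies $\mathbb Ee^{\vartheta Y}\le Ce^{\vartheta\beta_j(w-v)}$. Markov's inequality gives $\mathbb P(Y\ge q)\le Ce^{-\vartheta(a_j-\beta_j)w/2}$.

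**Third step: heavy cuts stay out of the windows.** Let $\mathcal R_w$ be the event that the construction completes $\sigma_w$ steps without stopping, without wasting a light cut, and without reading a heavy cut in its window. These events increase with $w$, and are certain for $w\ge\tau_0$. We claim that $\mathcal R_w$ holds if none of the $\mathcal B_{w'}$ with $w'\ge w$ occurs. This gives
$$\mathbb P(\mathcal R_w^c)\le Ce^{-cw}.\tag{10}$$

Consider a first violation, at a step $m+1\le\sigma_w$. At that moment the light part of the current box is $C_m$, and its heavy sides contain the windows. The node thus holds all core points over $C_m$. There are at least two of them, because (E1) fails at the next light step. For the same reason a light cut is accepted. A heavy cut outside the window leaves the core points on the side of $x$, so it cannot stop the construction. The violation must therefore be the reading of the first cut in the window of some heavy sequence $j$.

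Let $w'\ge w$ be the level at which the last earlier wasted cut of sequence $j$ was read. If there is none, let $w'$ be the level of $m=0$. Since (E2) fails at level $w'$, that wasted cut is farther than $\rho_{j,w'}$ from $x_j$. Since (E3) fails, the $\lceil q_{j,w'}\rceil$ cuts preceding the violation all come after it. They were therefore all accepted, each at its own step, from states with $\tau\in(v,w'+1]$. This is (E4) at level $w'$, a contradiction.

**Fourth step: the mean depth.** On $\mathcal R_w$, the path after step $\sigma_w$ is that of a fresh tree grown on a subset of the points over $C_{\sigma_w}$. Let $b$ be the length of the first side of $C_{\sigma_w}$. Let $\delta$ now denote the smallest gap between first coordinates of the i.i.d. points over it. Given the reference chain, a union bound over pairs gives $\mathbb P(b/\delta>r)\le C\mu_{\sigma_w}^2/r$. By Lemma 2, (7) and (9),
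$$\|\mathbb 1_{\mathcal R_w}(D-\sigma_w)\|_2\le C\|\log(2+\mu_{\sigma_w})\|_2\le Cw.\tag{11}$$

Now write
$$D-\sigma_v=\mathbb 1_{\mathcal R_v}(D-\sigma_v)+\sum_{w\ge v}\mathbb 1_{\mathcal R_{w+1}\setminus\mathcal R_w}\big[(D-\sigma_{w+1})-(\sigma_v-\sigma_{w+1})\big].$$
The Cauchy–Schwarz inequality, with (8), (10) and (11), gives
$$\mathbb ED=\frac dk(\tau_0-v+1)+r_v+O(e^{-cv}),\qquad r_v=\mathbb E[\mathbb 1_{\mathcal R_v}(D-\sigma_v)]\in[0,Cv].\tag{12}$$
This proves assertion 1.

**Fifth step: the case $k=d$.** Fix $v$ and write $\sigma=\sigma_v$. Let $D'$ be the depth of $x$ in a fresh tree grown on all the points in $C_\sigma$, with $D'=0$ if there are none. On $\mathcal R_v$, these points form the node. The bound (11) applies to $D'$, so $r_v=\mathbb ED'+O(e^{-cv})$.

Each cut multiplies the length of its side by a factor of conditional mean at most $3/4$, and $\sigma\ge\log N$ with probability tending to one. So the sides of $C_\sigma$ are shorter than $N^{-1/(5d)}$ with probability tending to one. By (B2), $x$ is at distance at least $N^{-2c_0}$ from $\partial Q$. The boundary points then lie outside $C_\sigma$.

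Condition on the reference chain and rescale $C_\sigma$ to the unit cube, which does not affect depths. Uniformly over bounded $\mu_\sigma$, the i.i.d. points in it are within $o(1)$ in total variation of a uniform Poisson sample of mean size $\mu_\sigma$. Let $\psi(\mu,u)$ be the mean depth of $u$ for such a sample. For both samples, the conditional $L^2$ norm of the depth is at most $C\log(2+\mu_\sigma)$. This quantity is bounded in $L^2$ by (7) and (9). Therefore
$$\mathbb ED'=\mathbb E\psi(\mu_\sigma,u_\sigma)+o(1).$$
Since $\mu_\sigma$ is a function of $(\tau_\sigma,u_\sigma)$, Lemma 4 and uniform integrability show that this converges to a limit depending only on $v$ and $d$.

By (12), the upper and lower limits of $\mathbb ED-\tau_0$ over all admissible sequences are finite and differ by $O(e^{-cv})$. Letting $v\to\infty$ proves assertion 2. ∎

### A.4 Proofs of the Main Results

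*Proof of Proposition 1.* The first marginal density is bounded and has a power tail. The range $b$ and smallest gap $\delta$ of the first coordinates therefore satisfy $\mathbb P(b>r)\le Cnr^{-1/\gamma_1}$ and $\mathbb P(\delta<1/r)\le Cn^2/r$. Lemma 2 gives $\|D\|_2=O(\log n)$, and $h^\ell\le D+2\log n$.

Given the data, the trees are i.i.d., and their mean is a $U$-statistic of order $n$. Its variance is at most $n/n_0$ times that of its kernel (Hoeffding, 1948). Hence $\operatorname{Var}\widehat H(x)\le(1/T+n/n_0)\,\mathbb Eh^\ell(x)^2\to0$. ∎

*Proof of Theorem 1.* The difference $\chi(N)-2\log N$ converges as $N\to\infty$. On the event of Proposition 3, we thus have
$$h^\ell(x)-h^\ell(y)=2\log\frac{f_A(x_A)}{f_A(y_A)}+o(1).$$
The complement contributes $O(n^{-c}\log n)$ to the expectations. If $y_A=x_A$, then assertions 2 and 3 of that proposition, with $\varepsilon$ small, place $y$ in $B(x)$. Every point of $B(x)$ reaches the leaf of $x$. ∎

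*Proof of Corollary 1.* Case 1 is immediate, and case 3 follows by a union bound over the trees.

In case 2, pick $x,y$ with $f_A(x_A)<f_A(y_A)$, then increase $y_d$ until $f(y)<f(x)$. Both inequalities persist nearby, which gives (1).

Put $g(x)=2\log f_A(x_A)$ and $\widehat g=\widehat H-H_n^\ell(0)+g(0)$. Then $\widehat g\to g$ in probability at each point. By Fubini's theorem, for each $\delta>0$, the mass of $\{|\widehat g-g|>\delta\}$ and its volume within any fixed cube tend to zero in probability. Since $g(X)$ has no atom, we can choose $r$ and $\delta$ with $r+\delta<\max g$ and $\mathbb P(g(X)\ge r-\delta)<\alpha$.

With probability tending to one, $\{\widehat g\ge r\}$ has mass below $\alpha$, so it lies inside the level set that defines $\mathrm{MV}_{\widehat H}(\alpha)$. Within any fixed cube, it covers $\{g>r+\delta\}$ up to a vanishing volume. The latter set is a nonempty open cylinder, so its volume is infinite. ∎

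*Proof of Theorems 2 and 3.* Choose $t\in(\gamma_k,t_*)$ so close to $t_*$ that $b_j(t)=\gamma_j\pi(t)$ for every heavy $j$. Let $\ell=\lceil2dt\log n\rceil$, so that $A=\{1,\dots,k\}$. Let $\Psi(x)$ be the conditional mean of $(D-\ell)_+$, given the extreme points and the size of the node of $x$ at depth $D\wedge\ell$. By Proposition 1 and Jensen's inequality, $\|\Psi(x)\|_2=O(\log n)$. If $\mathcal G$ is the event of Proposition 3, it follows that
$$H_n^\infty(x)-H_n^\infty(y)=\mathbb E[\mathbb 1_{\mathcal G}(\Psi(x)-\Psi(y))]+o(1).\tag{13}$$

Rescale the light sides of $B(x)$ to $[0,1]$. By Lemma 3, $\Psi(x)$ is a mean depth of the kind studied in Proposition 4, with $N=N(x)-O(1)$. On $\mathcal G$, for $\varepsilon$ small, (B2) follows from Proposition 3. The light sides are shorter than one and the heavy sides contain $[-1,1]$. So (B1) holds with a constant $\Lambda$ that does not depend on $x$. Assertions 1 and 2 of Proposition 3 also give
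$$\tau_0(x)-\tau_0(y)=2\log\frac{f_A(x_A)}{f_A(y_A)}+o(1).\tag{14}$$

Under (2) we have $k=d$. The box $B(x)$ shrinks to $x$, so $\|\tilde f-1\|_\infty\to0$. Theorem 2 follows from (13), (14) and Proposition 4(2).

For Theorem 3 we have $k<d$. Choose $\beta_d$ so close to $\gamma_d$ that there is a number $\omega$ with
$$1/\beta_d<\omega<1+1/\gamma_d .$$
For large $M$, put $M'=M^{\omega\gamma_1/(1+\gamma_1)}$ and
$$U=(M',2M')\times(-1,1)^{d-1},\qquad V=(-1,1)^{d-1}\times(M/2,M).$$
For $x\in U$ and $y\in V$, (A1) gives, with constants independent of $M$,
$$f(x)\asymp f_A(x_A)\asymp M^{-\omega},\qquad f(y)\asymp M^{-1-1/\gamma_d},\qquad f_A(y_A)\asymp1 .$$
Apply the upper bound of Proposition 4(1) to $x$ with $v=1$, and the lower bound to $y$ with $v=(2/\beta_d)\log M$. By (13) and (14),
$$\liminf_n\,[H_n^\infty(y)-H_n^\infty(x)]\ge\frac{2d}k\Big(\omega-\frac1{\beta_d}\Big)\log M-C,$$
where $C$ does not depend on $M$. Both this bound and $f(x)/f(y)$ exceed $K$ once $M$ is large. ∎

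*Proof of Proposition 2.* All features are light, and each marginal density is $\asymp(1+|z|)^{-1-1/\gamma}$. In Theorem 1, the set $A$ is either empty or full. Only the second bound in (5), and its use in proving (a), need to be replaced.

Replace the $j$-th side of the current box by a subinterval of length at least $n^{\lambda_j-2\eta}$. Truncate the other sides at distance $n^{(\lambda_j)_+}$ from $x$. If $\lambda_j\le0$, the resulting box has $nF\ge n^{p-O(\eta)}$. If $\lambda_j>0$, it has $nF\ge n^{p_j-O(\eta)}$, where, by (4),
$$p_j=1-\frac{\lambda_j}\gamma-\sum_i(\lambda_j-\lambda_i)_+=\frac{s+\zeta_j}\gamma-\sum_i(\zeta_i-\zeta_j)_++O(\eta).$$
While $p$ stays bounded away from zero, (6) is therefore replaced by
$$s+\zeta_j\le\gamma\sum_i(\zeta_i-\zeta_j)_++O(\eta).$$
The maximum of the $\zeta_i$ can increase only when a cut is wasted in a sequence $j$ that attains it. For that $j$ the sum vanishes, so the maximum stays $O(\eta)$. Consequently $p\ge\pi(s)-O(\eta)$, and the last display can hold only at times $s=O(\eta)$. This is (a) with a larger $K_1$, and the remaining arguments are unchanged. ∎

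*Proof of Corollary 2.* The transformed density at $\varphi(x)$ is $f(x)/\prod_j\kappa(1+|x_j|)^{\kappa-1}$. It satisfies (A1) with exponents $\kappa\gamma_j<1/(d\log4)$. By Theorem 1, the difference of the corrected mean scores at $x$ and $y$ tends to $2\log(f(x)/f(y))$. ∎

## Appendix B. Technical Results

*Proof of Lemma 1.* Let $u=L_i/(L_i+R_i)$. The next cut multiplies the left arm with probability $u$, and the right arm otherwise, by an independent uniform variable $\xi$. This gives assertion 1, with $E_{i+1}=-\log\xi$.

After a left cut, $W_{i+1}=W_i\{u\xi^{1/2}+(1-u)\xi^{-1/2}\}$, and symmetrically after a right cut. Hence
$$\mathbb E[\xi^{-\theta}W_{i+1}\mid I_i]=W_i\left\{\frac{u^2+(1-u)^2}{3/2-\theta}+\frac{2u(1-u)}{1/2-\theta}\right\}.$$
Since $2u(1-u)W_i=2/W_i\le1$, assertion 2 follows.

Taking $\theta=0$ gives $\mathbb EW_i\le W_0+12\le2e^{\varepsilon w/2}+12$. We apply the inequalities of Markov and Chernoff and a union bound. With probability $1-Ce^{-cw}$, for all $i\le Kw$, we have $W_i\le e^{\varepsilon w}$ and $|E_1+\dots+E_i-i|\le\varepsilon w$, and both pieces of $I_i$ have relative length at least $e^{-\varepsilon w}$. The arms and the length of $I_i$ are within a factor $W_i$ of $\sqrt{L_iR_i}=\sqrt{L_0R_0}\,e^{-(E_1+\dots+E_i)/2}$. Assertion 3 follows. ∎

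*Proof of Lemma 2.* At each step, with conditional probability $1/(2d)$, the first feature is cut in the middle half of its range. This multiplies the range by at most $3/4$. After $O(\log(2+b/\delta))$ such steps, the range is below $\delta$ and at most $2d+1$ points remain. Each further step removes at least one point. So $D$ is dominated by $2d$ plus a sum of $O(\log(2+b/\delta))$ geometric variables of mean $2d$. ∎

*Proof of Lemma 3.* Generate each threshold as $\min+\xi_i(\max-\min)$, with independent uniform variables $\xi_i$. Fix disjoint index sets $P$ and $P'$ with $|P|\ge2$. Consider the event that $P$ indexes the extreme points of $S_m$ and $P'$ its other points.

Adding or deleting points in the interior of the bounding box of $S_m$ changes no bounding box along the first $m$ steps of the path, and hence no threshold. The event is therefore the intersection of two events. The first is that, in the tree grown without the points indexed by $P'$, the node at depth $m$ consists exactly of the points indexed by $P$, all of them extreme. It does not involve the points indexed by $P'$. The second is that each point indexed by $P'$ lies in the interior of the bounding box of those indexed by $P$. The conditional law follows from this product form. ∎

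*Proof of Lemma 4.* Heavy steps do not move the reference chain, so we omit them. By Lemma 1,
$$\mathbb E\big[e^{\theta(\tau_m-\tau_{m+1})}\mathcal W_{m+1}\mid C_m\big]\le\Big(\frac{1-1/k}{1-\theta}+\frac{1/k}{3/2-\theta}\Big)\mathcal W_m+4\le\mathcal W_m+4$$
for small $\theta>0$. For $w<\tau_0$, optional stopping and Fatou's lemma give
$$e^{\theta(\tau_0-w)}\,\mathbb E\mathcal W_{\sigma_w}\le\mathcal W_0+4\,\mathbb E\sum_{m<\sigma_w}e^{\theta(\tau_0-\tau_m)}=\mathcal W_0+4+4\int_0^{\tau_0-w}e^{\theta r}dr .$$
This proves the first claim, which is trivial for $w\ge\tau_0$.

For the second claim we verify the Cauchy property. The pair $(\tau_m,u_m)$ is a Markov chain whose transitions commute with shifts of $\tau$. Fix $\delta>0$. The overshoot $w-\tau_{\sigma_w}$ is standard exponential. By the first claim, there is a compact set $\mathcal K\subset\mathbb R\times(0,1)^k$, independent of $w$, such that for each fixed $w$, eventually $(\tau_{\sigma_w}-w,u_{\sigma_w})\in\mathcal K$ with probability at least $1-\delta$.

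Each state in $\mathcal K$ can be represented by a box around the origin with that relative position and that sum of logarithms of arms. All arms can be taken in $[1/R,R]$, where $R$ depends only on $\mathcal K$. Given two such boxes, generate their free sequences in each coordinate from the same i.i.d. uniform points of $[-R,R]$. Once points have fallen in both $(-1/R,0)$ and $(0,1/R)$, the two sequences coincide up to a shift of index. This shift and the indices at which they meet are tight, uniformly over $\mathcal K$.

Run each chain for a Poisson number of steps of mean $\Gamma$. The numbers of cuts in the different coordinates are then independent Poisson variables of mean $\Gamma/k$. The total variation distance between such a variable and a bounded shift of it tends to zero as $\Gamma\to\infty$. For $\Gamma$ large, the two resulting boxes can thus be made equal with probability $1-\delta$.

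Finally take $w$ so large that, started from a state of $\mathcal K$ shifted by $w$, the chain is still above $v$ after these steps with probability $1-\delta$. By the Markov property, the laws of $(\tau_{\sigma_v},u_{\sigma_v})$ from any two such states are within $3\delta$. The laws from any two admissible initial states are therefore eventually within $5\delta$. ∎
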